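# The Price of a Drifting Behavior Policy in Primal-Dual Q-Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods for off-policy reinforcement learning (RL) learn a Q-function together with a multiplier. The correct multiplier is a density ratio, so it moves whenever the behavior policy moves. We determine the statistical cost of this motion. Suppose that each transition is drawn from an unknown state-action distribution that may depend on the past, and that the Q-functions and the density ratios at all times lie in given finite, bounded classes. With $T$ samples and $K$ stationary phases, standard arguments give a policy error of order $\sqrt{K/T}$. We give an algorithm that knows nothing about the drift and has error of order $T^{-1/2}+K/T$, up to logarithmic factors. The new term is optimal, up to logarithmic factors, and the same holds for two measures of gradual drift. Without any restriction on the drift, no sample size suffices, even when both variables are linear in twelve known features and the ratios are at most 40. Our guarantees are statistical rather than computational.

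**Keywords:** Reinforcement learning (RL), Saddle point problem, Time-varying behavior policy, Function approximation, Minimax rate

## 1. Introduction

Off-policy RL aims to find a good policy from data gathered by another one. In practice, the gathering policy is rarely fixed. Controllers are retuned, and a replay buffer records an agent that was learning while it acted. The learner usually does not know when these changes occurred.

The linear programming (LP) approach needs no logged action probabilities, because the multiplier of the Bellman constraint corrects for the data distribution. Jeong, Lee and He (2018), hereafter JLH, used it to build stochastic primal-dual Q-learning. They proved a $T^{-1/2}$ rate for tabular problems whose sampling distribution drifts by $O(1/k)$ at step $k$. They also asked what error bounds remain when both the primal and the dual variables are approximated.

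For stationary data, that question is now well understood. Realizable Q-functions and density ratios permit learning at a cost independent of the number of states (Uehara et al., 2020; Jiang and Huang, 2020; Xie and Jiang, 2020; Zhan et al., 2022). For changing data, two approaches are available.

- One can *track* the moving multiplier. The analysis of JLH does this, in the manner of Zinkevich (2003). Zhang et al. (2023) track density ratios in supervised learning.
- One can *pool* the data (Veach and Guibas, 1995; Kallus et al., 2021; Zanette and Wainwright, 2022). The relevant ratio is then that of the mixture, which need not belong to the dual class. Enlarging the class to cover mixtures of $K$ distributions multiplies its log-cardinality by $K$, as in Amortila et al. (2024).

Both approaches pay the square root of the average drift.

*Statement of Contributions:* We answer the function approximation question of JLH in their time-varying setting. The table shows the dependence on $T$ and on the drift under primal and dual realizability. It omits logarithms, the horizon, the bound on the ratios and the class sizes.

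| Restriction on the behavior | Tracking or enlarging the class | Minimax rate (this paper) |
|---|---|---|
| $K$ stationary phases | $\sqrt{K/T}$ | $T^{-1/2}+K/T$ |
| Log-probabilities move by at most $\beta$ per step | $T^{-1/2}+\sqrt\beta$ | $T^{-1/2}+\beta$ |
| Total $\ell_1$ movement at most $B$ | $T^{-1/2}+(B/T)^{1/3}$ | $T^{-1/2}+(B/T)^{1/2}$ |
| None | no guarantee | constant error |

1. We prove one oracle inequality (Theorem 1) that gives the upper bounds in the first three rows. It allows adaptive behavior and approximation error in both classes, and the algorithm is told nothing about the drift.
2. We prove matching lower bounds with non-adaptive behavior (Theorem 2). Up to logarithms, the drift terms are also optimal in the horizon, the bound on the ratios and the size of the dual class, once its log-cardinality is at least polylogarithmic in $T$ and the horizon. In particular, the critical drift for the $T^{-1/2}$ rate is $k^{-1/2}$ rather than $1/k$.
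3. We show that some drift assumption is necessary even for linear classes of constant dimension (Theorem 3). This has no tabular counterpart, since there one can divide by visit counts.

Section 2 sets up the problem and Section 3 presents the algorithm. Section 4 states the results, Sections 5 and 6 prove them, and Section 7 concludes.

**Notation:** For a measure $\nu$ and a function $f$ on a finite set, $\nu(f)=\sum_z\nu(z)f(z)$, and $f\nu$ is the measure $z\mapsto f(z)\nu(z)$. Inequalities between functions are pointwise, and $0/0=0$. An interval is a nonempty set of consecutive integers. The letters $c,c_0,c_1$ denote positive universal constants, and $c$ may change from line to line.

## 2. Preliminaries

### 2.1 Problem formulation

Consider a Markov decision process (MDP) with a finite set $\mathcal Z$ of state-action pairs, rewards in $[0,1]$, discount factor $\alpha$ and known initial distribution $\eta$. Put $H=1/(1-\alpha)$. No bound below depends on $|\mathcal Z|$.

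A policy $\pi$ has value $J(\pi)=\eta(V^\pi)$, Q-function $Q^\pi$, Bellman operator $\mathcal T^\pi$ and normalized discounted occupancy measure $d^\pi$ on $\mathcal Z$. We write $Q(s,\pi)$ for the mean of $Q(s,\cdot)$ under $\pi$, and $Q(\eta,\pi)$ for its further mean over $s\sim\eta$. The policy $\pi_Q$ is greedy for $Q$, with a fixed rule for ties. An optimal policy is denoted by $\pi^*$ and its Q-function by $Q^*$.

The data are $(z_k,r_k,s_k')$ for $k=1,\dots,T$, adapted to a filtration $(\mathcal F_k)$.

**Assumption 1.** Given $\mathcal F_{k-1}$, the pair $z_k$ has law $\tau_k$. Given $\mathcal F_{k-1}$ and $z_k$, the reward $r_k$ and the next state $s_k'$ follow the MDP.

The laws $\tau_k$ are unknown and may depend on the past. With deterministic $\tau_k$, this is the model in which the stochastic gradients of JLH are conditionally unbiased. It also covers one transition kept from each episode of a learning agent. For consecutive transitions of a single trajectory, $\tau_k$ is a one-step law that typically changes completely at every step, so our upper bounds are not aimed at that case.

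### 2.2 Saddle point problem

The flow constraint of the dual LP gives, for every function $Q$ and every policy $\pi$,
$$
J(\pi)=Q(\eta,\pi)+H\,d^\pi(\mathcal T^\pi Q-Q). \tag{1}
$$
After the state-value variable is eliminated and the multiplier is rescaled, the Lagrangian of JLH at time $k$ reads
$$
Q(\eta,\pi)+H\,\tau_k\big(\mu\,(\mathcal T^\pi Q-Q)\big).
$$
It equals $J(\pi)$ if $Q=Q^\pi$, and also if $\mu\tau_k=d^\pi$. Thus the primal solution is fixed, while the dual solution $d^\pi/\tau_k$ moves.

The learner is given three finite classes: policies $\Pi$, functions $\mathcal Q$ from $\mathcal Z$ to $[0,H]$, and functions $\mathcal W$ from $\mathcal Z$ to $[0,C]$, where $C\ge1$. For a confidence level $\delta\in(0,1)$, put
$$
u=\ln\big(T^4|\mathcal W|^3|\mathcal Q||\Pi|/\delta\big).
$$

### 2.3 Measuring the drift

**Definition 1 (Drift cost).** For $\mathbf w=(w_1,\dots,w_T)\in\mathcal W^T$, let $K(\mathbf w)$ be the least number of intervals, called *phases*, that partition $\{1,\dots,T\}$ so that $w_k\le2w_l$ whenever $k$ and $l$ are in the same phase. The drift cost of a policy $\pi$ is
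$$
D(\pi)=\min_{\mathbf w\in\mathcal W^T}\left\{\frac{Cu\,K(\mathbf w)}{T}+\frac1T\sum_{k=1}^T\|w_k\tau_k-d^\pi\|_1\right\}.
$$

The minimum is taken in hindsight. Fluctuations within a factor of two cost nothing, however fast they are.

## 3. Pooled Primal-Dual Q-Learning Algorithm

The moving multiplier cannot be estimated at the rate we want. Take one state, two actions and $K$ equal phases, and let the first action have probability $\frac12\pm\frac18\sqrt{K/T}$, with an independent sign in each phase. Every estimator misses a constant fraction of these signs.

We therefore track the multiplier only up to a constant factor, which is much cheaper. The remaining errors are then removed together, by one correction that does not depend on time.

Let $T=2n$ be even and put $L=2^{13}$. We have not optimized constants. For $v,w\in\mathcal W$, define
$$
E(v,w)=\{z: v(z)>Lw(z)\}.
$$

### 3.1 Anchors

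An *anchor* is a pair $A=(I,v)$, where $I\subseteq\{1,\dots,n\}$ is an interval and $v\in\mathcal W$. It proposes the following rough estimate of the occupancy measure:
$$
\hat d_A(E)=\frac1{|I|}\sum_{k\in I}v(z_k)\mathbf 1_E(z_k)\in[0,C].
$$
There are at most $n^2|\mathcal W|$ anchors, and we try them all.

### 3.2 Coarse tracking

For each anchor, we run a tournament on the second half of the data. Let $p_{n+1}$ be uniform on $\mathcal W$. For $k=n+1,\dots,T$, put
$$
\begin{aligned}
\phi_k(v,w)&=v(z_k)\mathbf 1_{E(v,w)}(z_k)-64\,\hat d_A(E(v,w)),\\
g_k(w)&=\sum_{v\in\mathcal W}p_k(v)\big[\phi_k(v,w)-\phi_k(w,v)\big],\\
p_{k+1}(w)&=\Big(1-\frac1T\Big)\,p_k(w)\Big(1+\frac{g_k(w)}{130\,C}\Big)+\frac1{T|\mathcal W|}.
\end{aligned}\tag{2}
$$
The quantity $\phi_k(v,w)$ is evidence that $v$ is too large on the set where it greatly exceeds $w$. We have $|g_k|\le65C$, and $\sum_wp_k(w)g_k(w)=0$ by antisymmetry. Hence every $p_k$ is a probability vector. The coarse multiplier
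$$
\hat w_k^A=\sum_vp_k(v)\,v
$$
is $\mathcal F_{k-1}$-measurable.

Comparing candidates on the sets where they differ goes back to Yatracos (1985). The update combines Prod (Cesa-Bianchi et al., 2007) with fixed share (Herbster and Warmuth, 1998).

### 3.3 Pooled correction

Let $\rho_{v,w}$ be the ratio $v/w$ clipped to $[1/(2L),2L]$, with value $1$ where $w=0$. Let $\mathcal R$ be the convex hull of these functions over $v,w\in\mathcal W$. Call an anchor *admissible* if $\sum_{k>n}\hat w_k^A(z_k)\le5Ln$. The dual variable ranges over the set of sequences
$$
\mathcal M=\{0\}\cup\big\{(\hat w_k^A/\rho)_{k>n}:\ A\text{ admissible},\ \rho\in\mathcal R\big\}.
$$
For $\mu\in\mathcal M$, define the weighted Bellman residual
$$
\hat B(\pi,Q,\mu)=\frac1n\sum_{k>n}\mu_k(z_k)\big[r_k+\alpha Q(s_k',\pi)-Q(z_k)\big].
$$

**Algorithm 1 (Pooled primal-dual Q-learning).**

1. Run (2) for every anchor and form $\mathcal M$.
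2. For each $\pi\in\Pi$, let $\hat J(\pi)$ be the projection onto $[0,H]$ of
$$\max_{\mu\in\mathcal M}\min_{Q\in\mathcal Q}\big\{Q(\eta,\pi)+H\hat B(\pi,Q,\mu)\big\}.$$
3. Output the *dual policy* $\hat\pi^d\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.
4. Output the *primal policy* $\hat\pi^p=\pi_{\hat Q}$, where $\hat Q\in\arg\min_{Q\in\mathcal Q}\max_{\mu\in\mathcal M}|\hat B(\pi_Q,Q,\mu)|$.

Steps 2 and 3 follow Jiang and Huang (2020), and step 4 follows Xie and Jiang (2020). The new ingredient is $\mathcal M$.

## 4. Main Result

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon_{\mathcal Q}\ge0$, and put
$$
\mathcal E(\pi)=H^2\Big(\sqrt{Cu/T}+D(\pi)\Big)+H\varepsilon_{\mathcal Q}.
$$
With probability at least $1-\delta$, the following statements hold.

(a) If every $Q^\pi$ with $\pi\in\Pi$ is within $\varepsilon_{\mathcal Q}$ of $\mathcal Q$ in the sup norm, then for all $\pi\in\Pi$,
$$
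|\hat J(\pi)-J(\pi)|\le c\,\mathcal E(\pi),\qquad J(\pi)-J(\hat\pi^d)\le c\,\mathcal E(\pi).
$$

(b) If $Q^*$ is within $\varepsilon_{\mathcal Q}$ of $\mathcal Q$ in the sup norm and $\Pi$ contains $\pi_Q$ for all $Q\in\mathcal Q$, then
$$
J(\pi^*)-J(\hat\pi^p)\le c\,\big(\mathcal E(\pi^*)+\mathcal E(\hat\pi^p)\big).
$$

Part (a) needs the density ratios of the comparator policy only. Part (b) needs only $Q^*$ on the primal side, but it also involves the ratios of the greedy policy. To evaluate the drift cost, put
$$
\beta_k=\|\ln\tau_{k+1}-\ln\tau_k\|_\infty,
$$
where pairs of probability zero under both laws are ignored.

**Corollary 1.** Suppose that, for every $k$, $d^\pi$ is absolutely continuous with respect to $\tau_k$ and $d^\pi/\tau_k\in\mathcal W$.

(a) If $\tau_k$ changes at most $K-1$ times, then $D(\pi)\le CKu/T$.

(b) In general, $D(\pi)\le \big(1+2\sum_k\min\{1,\beta_k\}\big)\,Cu/T$.

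(c) If $\sum_k\|\tau_{k+1}-\tau_k\|_1\le B$, then $D(\pi)\le Cu/T+2C\sqrt{Bu/T}$.

**Example 1.** JLH bound $\|1/\tau_k-1/\tau_{k+1}\|_\infty$. This quantity dominates $\beta_k$, because the logarithm is 1-Lipschitz on $[1,\infty)$. Their theorems take it to be $O(1/k)$. By Corollary 1(b), $\beta_k=O(k^{-1/2})$ already gives the rate $T^{-1/2}$, up to logarithms.

**Example 2.** Under the hypothesis of Corollary 1, suppose that $\tau_k\le2\tau_l$ for all $k,l$. Then $D(\pi)\le Cu/T$, although the behavior may change adaptively at every step and never converge.

For the lower bounds, an *instance* is an MDP together with a deterministic sequence of strictly positive laws $\tau_k$. A family of instances is *$\varepsilon$-hard* if every algorithm, on some instance, returns with probability at least $3/8$ a policy $\hat\pi$ with $J(\pi^*)-J(\hat\pi)\ge\varepsilon$. The algorithm knows the family and may return any policy.

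**Theorem 2.** Let $\alpha\ge1/2$, $C\ge8$ and $T\ge2$, and let $q\ge\log_2(32T)$ be an integer. In each case below, there are classes with $|\Pi|=|\mathcal Q|=2$ and $|\mathcal W|\le(HT)^{15q}$, and a family of instances that is $c\min\{H,H^2x\}$-hard. In every instance, $\pi^*\in\Pi$, and $Q^\pi\in\mathcal Q$ and $d^\pi/\tau_k\in\mathcal W$ for both policies and all $k$.

(a) For $1\le K\le T$: the law $\tau_k$ changes at most $K-1$ times, and $x=CKq/T$.

(b) For $0<\beta\le1$: $\beta_k\le\beta$ for all $k$, and $x=Cq\beta/\ln(HT)$.

(c) For $q/T\le B\le T$: $\sum_k\|\tau_{k+1}-\tau_k\|_1\le B$, and $x=C\sqrt{Bq/T}$.

For these classes and constant $\delta$, we have $u=O(q\ln(HT))$. The three drift terms of Corollary 1 are therefore sharp up to logarithms. The remaining term $\sqrt{Cu/T}$ is needed even without drift (Rashidinejad et al., 2021; see Appendix B). For a fixed discount factor, this establishes the first three rows of the table. We do not claim that the factor $H^2$ in front of $\sqrt{Cu/T}$ is optimal.

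**Theorem 3.** For every $\alpha\ge1/2$ and every $T\ge2$, there are twelve features $\mathcal Z\to[-1,1]$, two policies, and an $(H/80)$-hard family of instances with the following property. In every instance, one of the two policies is optimal. Their Q-functions and all their ratios $d^\pi/\tau_k$ lie in the span of the features, and the ratios are at most $40$.

Drift is the only source of this hardness. If such an instance had only $K$ stationary phases, Theorem 1 applied to $1/T$-nets of the two bounded linear classes would give error of order $T^{-1/2}+K/T$, up to logarithms and for fixed $\alpha$.

## 5. Convergence Analysis

For $\mu\in\mathcal M$, define the measure
$$
d_\mu=\frac1n\sum_{k>n}\mu_k\tau_k .
$$
We show that some $d_\mu$ is within $cD(\pi)$ of $d^\pi$, and that $\hat B$ concentrates uniformly over $\mathcal M$ at the stationary rate. We assume $Cu\le n$ throughout, since otherwise Theorem 1 is trivial.

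**Lemma 1.** Let $X_k$ be $\mathcal F_k$-measurable, let $\bar X_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$, and let all sums run over a fixed interval. For $x>0$, each statement below holds with probability at least $1-2e^{-x}$.

(i) If $0\le X_k\le C$, then $\frac12\sum\bar X_k-Cx\le\sum X_k\le2\sum\bar X_k+Cx$.

(ii) If $|X_k|\le C$ and $0<\gamma\le1/C$, then $|\sum(X_k-\bar X_k)|\le\gamma\sum\mathbb E[X_k^2\mid\mathcal F_{k-1}]+x/\gamma$.

**Proof.** See Appendix A. ∎

For an anchor, a function $w\in\mathcal W$ and $k>n$, define
$$
a_k(w)=\sum_vp_k(v)\,v(z_k)\mathbf 1_{E(v,w)}(z_k),\qquad
a_k'(w)=\sum_vp_k(v)\,w(z_k)\mathbf 1_{E(w,v)}(z_k).
$$
Let $\mathcal G$ be the event that Lemma 1(i), with $x=u$, holds for every anchor $A=(I,v)$ and each of the following sequences:

- $v(z_k)\mathbf 1_{E(w,w')}(z_k)$ on $I$, for all $w,w'\in\mathcal W$;
- $a_k(w)$ and $a_k'(w)$ on every interval in $\{n+1,\dots,T\}$, for all $w\in\mathcal W$;
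- $\hat w_k^A(z_k)$ on $\{n+1,\dots,T\}$.

There are at most $4n^4|\mathcal W|^3$ such statements, so $\mathbb P(\mathcal G)\ge1-\delta/2$.

The next three results are deterministic consequences of $\mathcal G$, so all choices in them may be made in hindsight. Fix any policy $\pi$ and write $d=d^\pi$ and $D=D(\pi)$. Let $\mathbf w$ attain the minimum in Definition 1, with $K$ phases, and put $\varepsilon_k=\|w_k\tau_k-d\|_1$. Thus
$$
CuK+\sum_k\varepsilon_k=TD. \tag{3}
$$

**Lemma 2 (A good anchor).** On $\mathcal G$, some anchor $A$ satisfies, for every set $E=E(w,w')$,
$$
\tfrac14d(E)-2D\le\hat d_A(E)\le4d(E)+8D. \tag{4}
$$

**Proof.** The phases cut $\{1,\dots,n\}$ into at most $K$ intervals. By (3), one of them, say $I$, satisfies
$$
\frac{Cu+\sum_{k\in I}\varepsilon_k}{|I|}\le\frac{TD}{n}=2D.
$$
Take $v=w_l$ for any $l\in I$. For $k\in I$ we have $w_k/2\le v\le2w_k$, and hence
$$
\tfrac12\big(d(E)-\varepsilon_k\big)\le\tau_k(v\mathbf 1_E)\le2\big(d(E)+\varepsilon_k\big).
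$$
Sum over $I$, apply Lemma 1(i) and divide by $|I|$. ∎

Fix this anchor. The phases cut $\{n+1,\dots,T\}$ into at most $K$ intervals. On each of them, choose one of its $w_k$ as a representative. For $k$ in an interval with representative $w$, define the *excess* and the *deficit* of the tournament by
$$
e_k=\sum_vp_k(v)\,\tau_k\big(v\mathbf 1_{E(v,w)}\big),\qquad
f_k=\sum_vp_k(v)\,d\big(E(w,v)\big).
$$

**Lemma 3 (Coarse tracking).** On $\mathcal G$, we have $\sum_{k>n}(e_k+f_k)\le cTD$.

**Proof.** Fix one of these intervals, $I'$, with representative $w$. All sums over $k$ below run over $I'$. Write $g_k(w)=G_k^+-G_k^-$, where
$$
G_k^+=a_k(w)+64\sum_vp_k(v)\hat d_A(E(w,v)),\qquad
G_k^-=a_k'(w)+64\sum_vp_k(v)\hat d_A(E(v,w)).
$$
Both terms lie in $[0,65C]$.

At the start of $I'$, the weight of $w$ is at least $1/(T|\mathcal W|)$. After $I'$, it is at most one. Since $(1-1/T)^n\ge1/2$, the update (2) gives
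$$
\sum_k\ln\Big(1+\frac{g_k(w)}{130C}\Big)\le\ln(2T|\mathcal W|)\le u.
$$
For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2\ge y-|y|/2$. Together with $|g_k(w)|\le G_k^++G_k^-$, this yields
$$
\sum_kG_k^+\le3\sum_kG_k^-+260\,Cu. \tag{5}
$$

The conditional mean of $a_k(w)$ is $e_k$. By $\mathcal G$ and (4),
$$
\sum_kG_k^+\ge\tfrac12\sum_ke_k+16\sum_kf_k-Cu-128|I'|D. \tag{6}
$$

We next bound $G_k^-$. Since $w\le2w_k$, the conditional mean of $a_k'(w)$ is at most $2(f_k+\varepsilon_k)$. On $E(v,w)$ we have $w_k\le2w\le2v/L$, so
$$
d(E(v,w))\le\frac2L\,\tau_k\big(v\mathbf 1_{E(v,w)}\big)+\varepsilon_k.
$$
Using $\mathcal G$, (4) and $512/L=1/16$, we obtain
$$
\sum_kG_k^-\le\tfrac1{16}\sum_ke_k+4\sum_kf_k+260\sum_k\varepsilon_k+Cu+512|I'|D. \tag{7}
$$

Substituting (6) and (7) into (5) gives
$$
\tfrac5{16}\sum_ke_k+4\sum_kf_k\le c\Big(Cu+\sum_k\varepsilon_k+|I'|D\Big).
$$
Sum over the intervals and use (3). ∎

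**Proposition 1 (Pooling).** On $\mathcal G$, every policy $\pi$ with $D(\pi)\le c_0$ has a multiplier $\mu^\pi\in\mathcal M$ such that $\|d_{\mu^\pi}-d^\pi\|_1\le cD(\pi)$.

**Proof.** Let $k>n$, and let $w$ be the representative at time $k$. For every $v\in\mathcal W$, the definition of clipping and the bounds $w_k/2\le w\le2w_k$ give
$$
|v-\rho_{v,w_k}w_k|\le v\mathbf 1_{\{v>2Lw_k\}}+w_k\mathbf 1_{\{w_k>2Lv\}}\le v\mathbf 1_{E(v,w)}+w_k\mathbf 1_{E(w,v)}.
$$
Integrating against $\tau_k$ and replacing $w_k\tau_k$ by $d$, we get
$$
\|v\tau_k-\rho_{v,w_k}d\|_1\le\tau_k\big(v\mathbf 1_{E(v,w)}\big)+d(E(w,v))+(2L+1)\varepsilon_k.
$$
All the clipped ratios multiply the same measure $d$, so they can be averaged. Put
$$
\rho=\frac1n\sum_{k>n}\sum_vp_k(v)\,\rho_{v,w_k}\in\mathcal R.
$$
By Lemma 3 and (3),
$$
\Big\|\frac1n\sum_{k>n}\hat w_k^A\tau_k-\rho d\Big\|_1\le c_1D. \tag{8}
$$
Take $c_0=1/c_1$. Then $\frac1n\sum_{k>n}\tau_k(\hat w_k^A)\le2L+1$. On $\mathcal G$, it follows that $\frac1n\sum_{k>n}\hat w_k^A(z_k)\le4L+3$, so $A$ is admissible. Set $\mu_k^\pi=\hat w_k^A/\rho$. Since $1/\rho\le2L$, the claim follows from (8). ∎

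The correction $\rho$ averages up to $|\mathcal W|^2$ functions with data-dependent coefficients. Nevertheless, searching over $\mathcal R$ costs only a constant factor.

**Proposition 2 (Uniform concentration).** With probability at least $1-\delta$, the event $\mathcal G$ holds and, for all $\mu\in\mathcal M$, $\pi\in\Pi$ and $Q\in\mathcal Q$,
$$
\|d_\mu\|_1\le c,\qquad\big|\hat B(\pi,Q,\mu)-d_\mu(\mathcal T^\pi Q-Q)\big|\le cH\sqrt{Cu/T}.
$$

**Proof.** On $\mathcal G$, every admissible anchor satisfies
$$
\sum_{k>n}\tau_k(\hat w_k^A)\le10Ln+2Cu\le11Ln. \tag{9}
$$
This gives $\|d_\mu\|_1\le22L^2$.

Put $\kappa=1-(2L)^{-2}$. For $\rho\in\mathcal R$, let $\psi_\rho=(1-\rho/(2L))/\kappa$. This function takes values in $[0,1]$, it is affine in $\rho$, and
$$
\frac1\rho=\frac1{2L}\sum_{i\ge0}\kappa^i\psi_\rho^{\,i}. \tag{10}
$$
Let $\Psi_i$ be the set of products of $i$ functions of the form $\psi_{\rho_{v,w}}$, with $\Psi_0=\{1\}$. Then $|\Psi_i|\le|\mathcal W|^{2i}$. Expanding the power shows that $\psi_\rho^{\,i}$ lies in the convex hull of $\Psi_i$.

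For fixed $A$, $\pi$, $Q$ and $\psi\in\Psi_i$, let
$$
X_k=\hat w_k^A(z_k)\,\psi(z_k)\,\big[r_k+\alpha Q(s_k',\pi)-Q(z_k)\big]/H .
$$
We have $|X_k|\le C$ and $\mathbb E[X_k^2\mid\mathcal F_{k-1}]\le C\tau_k(\hat w_k^A)$. Apply Lemma 1(ii) with $\gamma=\sqrt{u/(Cn)}\le1/C$ and $x=(i+1)u$. The total failure probability over all choices is at most
$$
2n^2|\mathcal W||\Pi||\mathcal Q|\,e^{-u}\sum_{i\ge0}\big(|\mathcal W|^2e^{-u}\big)^i\le\delta/2.
$$
For admissible anchors, (9) then gives
$$
\Big|\sum_{k>n}(X_k-\bar X_k)\Big|\le(11L+i+1)\sqrt{Cun}.
$$
The sum is linear in $\psi$, so the bound extends to the convex hull of $\Psi_i$. Finally, add these bounds with the weights in (10). The series $\sum_i\kappa^i(11L+i+1)$ is a universal constant. ∎

### 5.1 Proof of Theorem 1

Work on the event of Proposition 2, and put $\sigma=H\sqrt{Cu/T}+\varepsilon_{\mathcal Q}$. Note that $\|\mathcal T^\pi Q-Q\|_\infty\le H$ for all $Q\in\mathcal Q$.

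(a) Let $\pi\in\Pi$, and choose $Q\in\mathcal Q$ within $\varepsilon_{\mathcal Q}$ of $Q^\pi$. Then $\|\mathcal T^\pi Q-Q\|_\infty\le2\varepsilon_{\mathcal Q}$, so $|\hat B(\pi,Q,\mu)|\le c\sigma$ for every $\mu\in\mathcal M$. Hence
$$
\hat J(\pi)\le J(\pi)+cH\sigma. \tag{11}
$$
If $D(\pi)\le c_0$, then (1) and Propositions 1 and 2 show that
$$
Q(\eta,\pi)+H\hat B(\pi,Q,\mu^\pi)\ge J(\pi)-c\,\mathcal E(\pi)\qquad\text{for every }Q\in\mathcal Q.
$$
Therefore
$$
\hat J(\pi)\ge J(\pi)-c\,\mathcal E(\pi). \tag{12}
$$
If $D(\pi)>c_0$, then (12) holds trivially for large enough $c$. This proves the first claim. For the second, combine (12) for $\pi$, the inequality $\hat J(\hat\pi^d)\ge\hat J(\pi)$, and (11) for $\hat\pi^d$.

(b) We may assume that $D(\pi^*)$ and $D(\hat\pi^p)$ are at most $c_0$. If $Q$ is within $\varepsilon_{\mathcal Q}$ of $Q^*$, then $\|\mathcal T^{\pi_Q}Q-Q\|_\infty\le2\varepsilon_{\mathcal Q}$. So the minimum in step 4 is at most $c\sigma$.

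Put $b=\mathcal T^{\hat\pi^p}\hat Q-\hat Q$. Propositions 1 and 2 give $H|d^\pi(b)|\le c\,\mathcal E(\pi)$ for $\pi\in\{\pi^*,\hat\pi^p\}$. Now apply (1) to $V(s)=\max_a\hat Q(s,a)$, viewed as a function on $\mathcal Z$. Since $V\ge\hat Q$, with equality at the greedy actions,
$$
J(\pi^*)\le\eta(V)+Hd^{\pi^*}(b),\qquad J(\hat\pi^p)=\eta(V)+Hd^{\hat\pi^p}(b).
$$
Subtracting completes the proof. ∎

### 5.2 Proof of Corollary 1

For (a) and (b), take $w_k=d^\pi/\tau_k$. Part (a) is immediate. For (b), start a new phase as soon as the sum of the $\beta_k$ since the start of the current phase exceeds $\ln2$. Each new phase uses at least $\ln2$ of the total $\sum_k\min\{1,\beta_k\}$.

For (c), assume $B>0$ and put $b=\sqrt{Bu/T}$. Start a new phase as soon as the accumulated $\ell_1$ movement exceeds $b$. There are at most $1+B/b$ phases. Throughout each phase, use the ratio at its first step. Then $\|w_k\tau_k-d^\pi\|_1\le Cb$, which gives the bound. ∎

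## 6. Hard Instances

We use the planted-set idea of Foster et al. (2022), who showed that bounded density ratios and realizable values do not suffice for offline RL. In their instances, describing the density ratio requires describing the whole planted set, so no small dual class is available. Here the behavior oversamples only a small piece of the planted set at a time. Every ratio is then simple, although the pooled ratio is not.

### 6.1 A planted MDP

Fix $0<\theta\le1/(4H)$, a sign $\omega$, a finite set $X$ and a *planted* subset $X_0\subseteq X$. The states are the initial state $o$, the points of $X$, and four absorbing states $g_+,g_-,y,\bot$. Only $o$ has two actions, so there are two deterministic policies. Elsewhere, we identify a state with its state-action pair.

- At $o$, the action *enter* leads to a uniform point of $X$. The action *exit* leads to $g_+$ or $g_-$ with equal probability.
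- An ordinary point of $X$ leads to $g_\omega$ with probability $\theta$, and otherwise to a uniform point of $X$.
- A planted point leads to $g_{-\omega}$ with probability $1/3$, and otherwise to $y$.

Put
$$
\Delta=\frac{\alpha\theta H^2}{2(1+\alpha\theta H)}\in\Big[\tfrac25\alpha\theta H^2,\ \tfrac18\alpha H\Big].
$$
The reward is $1/2$ at $o$ and on $X$, $1$ at $g_+$, and $0$ at $g_-$ and $\bot$. At $y$, it is
$$
\frac12+\omega\Big(\frac14+\frac{3\Delta}{2\alpha H}\Big)\in[0,1].
$$

Substitution in the Bellman equation shows that every point of $X$, planted or not, has value $H/2+\omega\Delta$. Exiting has value $H/2$, and entering has value $H/2+\alpha\omega\Delta$. The two policies share one Q-function, which depends only on $\omega$ and not on $X_0$.

Every transition into $X$ is uniform. Hence $d^\pi$ is constant on $X$ and depends on $X_0$ only through its size. Fix a number $\vartheta\ge|X_0|/|X|$. The flow equation at $y$ gives $d^\pi(y)\le H\vartheta$.

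Our laws $\tau_k$ have the following form, for constants $t$ and $t'$. They give mass $t$ to each pair at $o$ and to each of $g_\pm$, and mass $tH\vartheta$ to $y$. On $X$, they are the sum of a *background* measure of mass $t'$ and a *spike* of mass $3\theta t'$ carried by $X_0$. The remaining mass is on $\bot$. Outside $X$, all ratios are thus at most $1/t$. We generate each sample by first drawing its *type*, meaning the component from which it comes.

**Lemma 4.** Let $\omega$ be uniform, and let $X_0$ and $(\tau_k)$ be chosen at random, independently of $\omega$. Let $x_1,\dots,x_T$ be independent uniform points of $X$, independent of $\omega$ and of the types. Suppose that the data can be coupled with these points so that, with probability at least $7/8$:

- the state $y$ is never drawn;
- no background draw is planted;
- $z_k=x_k$ at every background or spike draw.

Then the family of instances is $(\theta H^2/20)$-hard.

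**Proof.** Form an ideal data set as follows. At a background draw, report $x_k$ with a successor from the ordinary law. At a spike draw, report $x_k$ with a successor from the planted law. Replace any draw of $y$ by a fixed symbol, and keep all other samples. Neither successor law depends on the current point, so the real and ideal data can be made equal with probability at least $7/8$.

The ideal samples are independent. For a sample in $X$, the state is uniform and independent of its successor. If $U$ denotes the uniform law on $X$, the successor has the unnormalized law
$$
t'\big[(1-\theta)U+\theta\delta_{g_\omega}\big]+3\theta t'\big[\tfrac13\delta_{g_{-\omega}}+\tfrac23\delta_y\big]
=t'\big[(1-\theta)U+\theta\delta_{g_+}+\theta\delta_{g_-}+2\theta\delta_y\big].
$$
Thus the ideal data are independent of $\omega$.

Consequently, with probability at least $1/2-1/8$, the policy computed from the real data gives probability at least $1/2$ to the wrong action at $o$. Its loss is then at least $\alpha\Delta/2\ge\theta H^2/20$. This holds on average over the instances, and hence for one of them. ∎

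### 6.2 Proof of Theorem 2

Take a prime $p\in[80HT^2,160HT^2]$ and let $X=\mathbb F_p^2$. Let $\Gamma_1,\dots,\Gamma_N$, with $N\le2T$, be the graphs of independent uniform polynomials of degree less than $q$. Let $X_0$ be their union, and put $\vartheta=2T/p$.

A *schedule* is a deterministic nonnegative $T\times N$ matrix $(\lambda_{kj})$. Each row sums to one and has at most two nonzero entries, and each column sums to at most $m$. Put
$$
t=t'=1/C,\qquad\theta=\min\Big\{\frac1{4H},\frac{Cq}{18m}\Big\}.
$$
The background is uniform on $X$. The spike at time $k$ is $3\theta t\sum_j\lambda_{kj}\,\mathrm{Unif}(\Gamma_j)$. The total mass outside $\bot$ is at most $7t<1$, and all ratios are at most $C$.

The ratio $d^\pi/\tau_k$ is determined by $\pi$, $\omega$, $k$, $|X_0|$ and two polynomials. Let $\mathcal W$ consist of all ratios that can occur. Since $HT\ge4$ and $q\ge6$,
$$
|\mathcal W|\le4Tp^{2q+2}\le(HT)^{15q}.
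$$

We check the hypothesis of Lemma 4 by excluding four events.

1. The state $y$ is drawn. This has probability at most $TH\vartheta\le1/40$.
2. A background draw is planted. This has probability at most $T\vartheta\le1/80$.
3. Two spike draws have the same first coordinate. This has probability at most $T^2/p\le1/160$.
4. Some $\Gamma_j$ is chosen by more than $q$ spike draws. Each count is a sum of independent indicators with mean at most $3\theta m/C\le q/6$. The probability is thus at most $N(q/6)^q/q!\le N2^{-q}\le1/16$.

These probabilities sum to less than $1/8$. Events 3 and 4 depend only on the types, the chosen indices $j$ and the first coordinates, all of which are independent of the polynomials. A uniform polynomial of degree less than $q$ takes independent uniform values at any $q$ distinct points. Outside events 3 and 4, the second coordinates of the spike draws are therefore independent and uniform. On those two events, we resample the second coordinates to define the $x_k$. This gives the required coupling, so the family is $(\theta H^2/20)$-hard.

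It remains to choose the schedule.

(a) Split time into $K$ intervals of length at most $m=2T/K$, and use $\Gamma_j$ alone on the $j$th interval. Then $\theta=\min\{1/(4H),CKq/(36T)\}$.

(b) We pass gradually from each graph to the next. On $X$,
$$
\tau_k(x)=\frac{t}{p^2}\Big[1+3\theta p\sum_j\lambda_{kj}\mathbf 1_{\Gamma_j}(x)\Big].
$$
Let $\ell=\lceil\ln p/\beta\rceil$. For $0\le i\le\ell$, define $h_i$ by
$$
1+3\theta p\,h_i=(1+3\theta p/2)^{i/\ell},
$$
and put $h_{2\ell-i}=1-h_i$. Each increment of $\ln(1+3\theta p\,h_i)$ is at most $\beta$. In the first half this follows from the definition. In the second half, the same increments of $h_i$ are added to larger values.

Split time into blocks of length $2\ell$. At step $i=0,\dots,2\ell-1$ of block $j$, give weight $h_i$ to $\Gamma_{j+1}$ and weight $1-h_i$ to $\Gamma_j$. Then $\beta_k\le\beta$ for all $k$. We may take $m=4\ell\le c\ln(HT)/\beta$, which gives the claim.

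(c) Use the schedule of (a) with $K=\lfloor\sqrt{BT/q}\rfloor$. The total movement is at most $6\theta K/C\le K^2q/T\le B$, and $Kq/T\ge\frac12\sqrt{Bq/T}$. ∎

### 6.3 Proof of Theorem 3

Take $\theta=1/(4H)$, $t=1/20$, and $X=\mathbb Z_N^3$ with $N^3\ge16HT^2$. Let $X_0$ consist of independent uniform centers $\xi_1,\dots,\xi_T$, and put $\vartheta=T/N^3$. In the trigonometric expressions below, $\pi$ is the usual constant. Define
$$
\varphi(x)=\frac13\sum_{i=1}^3\sin^2(\pi x_i/N),\qquad
\tau_k(x)=\frac{t}{N^3\big(\varphi(x-\xi_k)+\iota\big)}\quad(x\in X).
$$
The spike is the atom at $\xi_k$, and the background is the rest. Choose $\iota\in(0,1]$ so that
$$
\sum_{x\ne0}\frac{\iota}{\varphi(x)+\iota}=\frac1{3\theta}.
$$
This is possible because the left side increases continuously from $0$ to at least $(N^3-1)/2\ge4H/3$. With this choice, the spike has exactly $3\theta$ times the background mass $t'$.

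We next bound $t'$. Represent the coordinates in $[-N/2,N/2]$. At most $26j^2$ points have $\|x\|_\infty=j$, and each of them has $\varphi(x)\ge4j^2/(3N^2)$. Summing over $1\le j\le N/2$ gives $\sum_{x\ne0}1/\varphi(x)\le10N^3$. Hence $t'\le10t$, and the total mass outside $\bot$ is less than $19t<1$.

On $X$, we have
$$
\frac{d^\pi(x)}{\tau_k(x)}=\frac{d^\pi(X)}{t}\big(\varphi(x-\xi_k)+\iota\big)\le40.
$$
This function lies in the span of the seven features $1$, $\cos(2\pi x_i/N)$ and $\sin(2\pi x_i/N)$, each extended by zero outside $X$. Add the indicators of the two pairs at $o$ and of $g_+$, $g_-$ and $y$. The resulting twelve features span all ratios and Q-functions, since these vanish at $\bot$ and the Q-functions are constant on $X$.

Finally, a draw in $X$ equals $\xi_k$ plus an independent offset, and the offset alone determines its type. These draws are therefore independent and uniform, whatever their types. A background draw is planted only if it hits another center, which has total probability at most $T^2/N^3\le1/32$. The state $y$ is drawn with probability at most $TH\vartheta\le1/16$. Lemma 4 shows that the family is $(H/80)$-hard. ∎

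## 7. Conclusion

Under primal and dual realizability, a drifting behavior policy has an unavoidable statistical cost, but this cost is much smaller than that of estimating the moving multiplier. It suffices to follow the multiplier up to a constant factor and to correct the pooled data once. Three questions remain open.

1. *Computation:* Algorithm 1 enumerates the classes and solves a nonconvex problem over $\mathcal R$. Can a stochastic gradient method attain the same rate for linear classes?
2. *Pooled coverage:* Our bounds need each $\tau_k$ to cover the comparator, up to the approximation error in $D(\pi)$. What is the rate when only their average does?
3. *Horizon:* The drift terms have the optimal dependence on $H$. Can a variance-sensitive analysis improve the stationary term while keeping the linear dependence on the drift?

## Appendix A. Proof of Lemma 1

For $y\in[0,1]$, convexity gives $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence the exponentials of the partial sums of $(X_k-2\bar X_k)/C$ and of $(\bar X_k/2-X_k)/C$ are supermartingales. Markov's inequality gives (i).

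For $|y|\le1$, we have $e^y\le1+y+y^2$. Hence the exponentials of the partial sums of
$$
\pm\gamma(X_k-\bar X_k)-\gamma^2\,\mathbb E[X_k^2\mid\mathcal F_{k-1}]
$$
are supermartingales. Markov's inequality gives (ii). ∎

## Appendix B. The Stationary Term

We recall the standard argument. Take $q$ absorbing states with $\eta$ uniform on them. In state $i$, action $a\in\{\pm1\}$ has a Bernoulli reward of mean $(1+a\omega_i\theta)/2$, where the signs $\omega_i$ are independent and uniform. Each pair is sampled with probability $1/(Cq)$, where $C\ge2$, and the remaining mass is on an isolated state. Realizability holds with $|\Pi|=|\mathcal W|=2^q$ and $|\mathcal Q|\le4^q$.

Let $\theta=\min\{1/2,\sqrt{Cq/(12T)}\}$. Two instances that differ in one sign have data laws at relative entropy at most $6T\theta^2/(Cq)\le1/2$. By Pinsker's inequality, any learned policy gives the wrong action an expected discounted frequency of at least $1/4$ in each state. Its expected loss is therefore at least $H\theta/4$.
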